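\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\Pfull}{\mathcal P_{\mathrm{full}}}
\newcommand{\Pcut}{\mathcal P_{\mathrm{cut}}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\epsilon}

\title{A Short Convergence Proof for the Deep Galerkin Method\\ for Weak Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Lai, Wang, Yang and Yang stated an $H^1$ convergence rate for the deep Galerkin method for weak solutions (DGMW) of elliptic equations with Robin, Neumann or Dirichlet conditions. Their statement is false without further hypotheses, which we supply. We then give a short proof with the same depth, weight bounds, sample size and penalty parameter. It uses a direct choice of test functions, a Riemann sum of one bump network, and rounding of the weights. For $H^2$ solutions we obtain the rate on an explicit subclass of the original network class. For $H^3$ solutions we obtain it on the whole class. We do not settle the case of the whole class with $H^2$ solutions, but we show that the error decomposition originally used for it is false.
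\end{abstract}

\section{Introduction}

Neural network solvers for partial differential equations differ mainly in the loss they minimize. Physics-informed networks \cite{RPK} use the strong residual, and the deep Ritz method \cite{EY} uses the energy. The weak adversarial network of \cite{ZBYZ} starts from the weak formulation. One network represents the solution, and a second one, trained against it, acts as the test function. Following \cite{JLWYY}, we call this scheme DGMW.

\subsection{Related works and our contributions}

The main result of Jiao, Lai, Wang, Yang and Yang \cite[Theorem 5.1]{JLWYY} concerns logistic or tanh networks of depth $O(\log d)$ with at most $S$ nonzero weights, each bounded by $B$, where
\begin{equation}\label{SB}
S=\big\lfloor C_1\eps^{-\frac{d}{1-\mu}}\big\rfloor,\qquad B=C_2\,\eps^{-\frac{9d+8}{2-2\mu}},
\end{equation}
and $\mu>0$ is arbitrarily small. Both networks range over the class $\Pfull$ of all such functions of $H^1$ norm at most $2$. The claim is that $\eps^{-O(d\log d)}$ samples give an expected $H^1$ error of at most $\eps$. The argument combines the approximation theorem of G\"uhring and Raslan \cite{GR}, a penalty estimate, chaining, and Lipschitz estimates for six function classes. The recent survey \cite{JWYZ} treats the deep Ritz method with similar tools. We know of no other proof of this rate for DGMW.

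The theorem cannot hold exactly as printed. It fails when the solution has norm larger than $2$, and it fails for rough data allowed by its hypotheses (Remark \ref{necessary}). When these points are repaired, two gaps remain in the argument. Inequality (2.15) of \cite{JLWYY} inserts a function normalized in $H^1$ into a supremum over the unit ball of $H^2$. Also, for the Dirichlet problem, Theorem 3.2 of \cite{JLWYY} requires $\eps^{-5d/(1-\mu)}$ weights instead of $S$.

Our results are the following.
\begin{itemize}
\item We prove the stated error bound for all three boundary conditions, with the parameters \eqref{SB} and the stated sample size and penalty. For $H^2$ solutions it holds on an explicit class $\Pcut\subset\Pfull$, used for both networks. For $H^3$ solutions it holds on $\Pfull$ itself.
\item The proof quotes no result on neural networks and no lemma of \cite{JLWYY}. It needs no partition of unity, multiplication network, chaining or separate penalty estimate. It works at every depth from $3$ on, and at depth $3$ it needs only $\eps^{-O(d)}$ samples.
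\end{itemize}
We fall short of the intended statement of \cite{JLWYY} in one case: the class $\Pfull$ with small $\mu$ and a solution that is only in $H^2$. Remark \ref{spike} shows that the linear error decomposition \cite[Proposition 2.5]{JLWYY}, on which that case rested, is false for $\Pfull$.

Several of our ingredients have precedents. The closest work on stability is that of Bertoluzza, Burman and He \cite{BBH}, who derive quasi-optimality from an assumed inf-sup condition on differences of trial networks; see also \cite{MSS}. Proposition \ref{decomp}(2) is this argument in the coercive case. The boundary corrector in Lemma \ref{smooth} is a smoothed form of the classical one for penalty methods \cite{Ba}; see \cite{DJLLQY,MZ} for penalty estimates in the deep Ritz method. Bumps with two hidden layers go back to Chui, Li and Mhaskar \cite{CLM}. We combine them with the finite difference kernels of Jackson's theorem \cite{DL} and with oversampled lattice sums in the spirit of \cite{MS}. Other Sobolev approximation results for sigmoidal networks of fixed depth can be found in \cite{DLM,FW}. Counting sparse networks by rounding their weights is standard; see for example \cite{SH}.

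\subsection{Organization}

Section \ref{sec:dec} reduces the error to an approximation term and a statistical term. These are bounded in Sections \ref{sec:app} and \ref{sec:sta}. Section \ref{sec:rate} proves the main theorem and discusses its hypotheses, and Section \ref{sec:con} concludes.

We use the following notation. The activation $\rho$ is the logistic function or $\tanh$, so $|\rho|,|\rho'|,|\rho''|\le1$. A network of depth $D$ is a scalar function $T_D\circ\rho\circ T_{D-1}\circ\dots\circ\rho\circ T_1$ with affine maps $T_\ell$. Its weights are the entries of their matrices and bias vectors. The class $\cN(D,S,B)$ consists of the networks of depth $D$ with at most $S$ nonzero weights, all of modulus at most $B$. A linear combination of networks of equal depth is realized by placing them side by side. The weight counts then add, and the coefficients enter only the last layer.

Throughout, $d\ge2$ and $\Omega\subset[0,1]^d$ is a domain with smooth boundary $\Gamma$. We write $\|\cdot\|$ for the norm of $H^1(\Omega)$, and $(\cdot,\cdot)$, $(\cdot,\cdot)_\Gamma$ for the $L^2$ pairings. Positive constants $C,C_k,c_0$ may change from line to line. They may depend on the equation and on fixed parameters such as $d,D,\mu$. They do not depend on $\eps$, on the frequency $n$ used below, on the sample size, or on the Dirichlet penalty parameter.

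\section{Error Decomposition}\label{sec:dec}

Consider the equation
\[
-\sum_{i,j}\partial_j(a_{ij}\partial_iu)+\sum_ib_i\partial_iu+cu=f\quad\text{in }\Omega.
\]
The boundary condition is either the Dirichlet condition $u=0$ or the Robin condition $\alpha u+\beta\sum_{i,j}a_{ij}\partial_iu\,\mathbf n_j=g$ with $\beta\ne0$. The choice $\alpha=0$ gives the Neumann condition. The hypotheses of \cite{JLWYY} are:
\begin{itemize}
\item[(A1)] $f\in L^2(\Omega)$, $g\in L^2(\Gamma)$, $a_{ij}\in C(\bar\Omega)$ and $b_i,c\in L^\infty(\Omega)$;
\item[(A2)] $\sum_{i,j}a_{ij}\xi_i\xi_j\ge\lambda|\xi|^2$ on $\Omega$ for some $\lambda>0$;
\item[(A3)] $4\lambda\operatorname{ess\,inf}c>d\,\bar b^2$, where $\bar b=\max_i\|b_i\|_{L^\infty}$.
\end{itemize}
Define
\begin{align*}
a(w,v)&=\sum_{i,j}(a_{ij}\partial_iw,\partial_jv)+\sum_i(b_i\partial_iw,v)+(cw,v),\\
\cL(w,v)&=a(w,v)-(f,v)+\beta^{-1}(\alpha w-g,v)_\Gamma .
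\end{align*}
In the \emph{Robin case}, the weak solution $u=u_R$ satisfies $\cL(u,\cdot)=0$. In the \emph{Dirichlet case} we take $\alpha=1$, $g=0$ and a penalty parameter $\beta\in(0,1]$. The weak solution $u=u_D\in H^1_0(\Omega)$ then satisfies
\begin{equation}\label{green}
a(u,v)-(f,v)=(q,v)_\Gamma\qquad\text{for all }v\in H^1(\Omega),
\end{equation}
where $q\in H^{-1/2}(\Gamma)$ is its conormal derivative. We add two hypotheses.
\begin{itemize}
\item[(A4)] $\alpha/\beta\ge0$ and $\|u\|<2$.
\item[(A5)] For some $r\ge1$ we have $u\in H^{1+r}(\Omega)$ and, in the Dirichlet case, $q\in H^{r-1/2}(\Gamma)$.
\end{itemize}
Hypothesis (A5) with $r=1$ holds under the usual conditions for the $H^2$ regularity invoked in \cite{JLWYY}, namely Lipschitz $a_{ij}$ and $g\in H^{1/2}(\Gamma)$. It holds with $r=2$ when all data have one more derivative \cite[Chapter 4]{Mc}.

By (A3), the quadratic form $\lambda x^2-\sqrt d\,\bar b\,xy+(\operatorname{ess\,inf}c)\,y^2$ is positive definite. Evaluate it at $x=\|\nabla v\|_{L^2}$ and $y=\|v\|_{L^2}$. Since $\alpha/\beta\ge0$, we find $\kappa>0$, independent of $\beta$, with
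\begin{equation}\label{coercive}
a(v,v)+\frac\alpha\beta(v,v)_\Gamma\ge\kappa\|v\|^2 .
\end{equation}

The empirical loss $\widehat\cL$ is obtained from $\cL$ by the replacements
\[
\int_\Omega G\ \longrightarrow\ \frac{|\Omega|}N\sum_{k=1}^NG(X_k),\qquad
\int_\Gamma G\ \longrightarrow\ \frac{|\Gamma|}N\sum_{k=1}^NG(Y_k),
\]
with independent uniform samples $X_k\in\Omega$ and $Y_k\in\Gamma$. (The empirical loss in \cite{JLWYY} has $\alpha/2$ in place of $\alpha$. We read this as a misprint, since it changes the boundary condition.) Given a class $\cP$ of networks, a solver returns a random element $\hat u\in\cP$. Its optimization error is
\[
\cE_{opt}=J(\hat u)-\inf_{\cP}J,\qquad\text{where } J(w)=\sup_{v\in\cP}\widehat\cL(w,v).
\]
We also set
\[
\cE_{app}(w)=\sup_{\|v\|\le2}|\cL(w,v)|,\qquad
\cE_{sta}=\sup_{w,v\in\cP}|\cL(w,v)-\widehat\cL(w,v)|.
\]

\begin{proposition}\label{decomp}
Suppose that $\cP=-\cP$ and that $\|v\|\le2$ for all $v\in\cP$. Let $w\in\cP$, $e=\hat u-w$ and $\cE=2\cE_{app}(w)+2\cE_{sta}+\cE_{opt}$. Then:
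\begin{enumerate}
\item[(1)] $\kappa\|e\|^2\le2\cE$;
\item[(2)] if $e\neq0$ and $2e/\|e\|\in\cP$, then $2\kappa\|e\|\le\cE$.
\end{enumerate}
\end{proposition}

\begin{proof}
For every $v\in\cP$,
\[
\cL(\hat u,v)\le J(\hat u)+\cE_{sta}\le J(w)+\cE_{opt}+\cE_{sta}\le\cE_{app}(w)+\cE_{opt}+2\cE_{sta}.
\]
Hence the linear functional $T=\cL(\hat u,\cdot)-\cL(w,\cdot)$ is at most $\cE$ on $\cP$. By \eqref{coercive}, $T(e)\ge\kappa\|e\|^2$. Now (1) follows from $T(e)=T(\hat u)+T(-w)$, and (2) follows from $T(2e/\|e\|)\le\cE$.
\end{proof}

\section{Approximation Error}\label{sec:app}

We need one network $w$ that is close to $u$ and has a small residual $\cE_{app}(w)$. We first replace $u$ by a function that is smooth at scale $1/n$. We then reproduce that function by a network, so accurately that the factor $1/\beta$ in $\cL$ does no harm.

We use three standard facts on Sobolev spaces \cite{Mc,St}. Let $Q=(-1,2)^d$.
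\begin{itemize}
\item There is an extension operator that is bounded from $H^t(\Omega)$ to $H^t(\R^d)$ for every $t\ge0$, and whose values are supported in a fixed compact subset of $Q$.
\item For $k\ge1$, the trace is bounded from $H^k(\Omega)$ to $H^{k-1/2}(\Gamma)$, and the harmonic extension $\mathcal H$ is bounded in the opposite direction.
\item On a torus or on $\Gamma$, the $H^t$ norm of $\phi$ is equivalent to $\|(1-\Delta)^{t/2}\phi\|_{L^2}$. Hence the spectral projection $\Pi_n$ of $(1-\Delta)^{1/2}$ onto $[0,n]$ satisfies, for $t'\le t$,
\begin{equation}\label{spectral}
\|\phi-\Pi_n\phi\|_{H^{t'}}\le Cn^{t'-t}\|\phi\|_{H^t},\qquad
\|\Pi_n\phi\|_{H^t}\le Cn^{t-t'}\|\phi\|_{H^{t'}} .
\end{equation}
\end{itemize}
Put $\beta_0=0$ in the Robin case and $\beta_0=\beta$ in the Dirichlet case.

\begin{lemma}\label{smooth}
Assume (A1)--(A5). For every $n\ge1$ there is $F\in C^\infty(\bar\Omega)$ with
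\[
\|F-u\|+\cE_{app}(F)\le C(n^{-r}+\beta_0),\qquad \|F\|_{H^k(\Omega)}\le C_kn^k\quad\text{for all }k\ge1 .
\]
\end{lemma}

\begin{proof}
Extend $u$, regard it as a function on the torus $\R^d/3\Z^d$, and let $u_n=\Pi_nu$. Then $\|u_n-u\|\le Cn^{-r}$. In the Robin case $F=u_n$ works, by \eqref{spectral} and because $\cL(u,\cdot)=0$.

In the Dirichlet case take
\[
F=u_n-\mathcal H\big(u_n|_\Gamma+\beta\,\Pi_nq\big).
\]
The bounds in $H^k$ follow from \eqref{spectral}. Since $u_n|_\Gamma=(u_n-u)|_\Gamma$ and $\|\Pi_nq\|_{H^{1/2}}\le C$, we have $\|F-u\|\le C(n^{-r}+\beta)$. Finally $F|_\Gamma=-\beta\,\Pi_nq$, so \eqref{green} gives
\[
\cL(F,v)=a(F-u,v)+(q-\Pi_nq,v)_\Gamma .
\]
As $\|q-\Pi_nq\|_{H^{-1/2}}\le Cn^{-r}$, the right side has modulus at most $C(n^{-r}+\beta)\|v\|$.
\end{proof}

\begin{lemma}\label{network}
Fix $D\ge3$ and $\nu>0$. Let $n\ge1$ and $m=n^{1+3\nu}$, and suppose that $\|F\|_{H^k(\Omega)}\le C_kn^k$ for all $k\ge1$. Then there is $w\in\cN(D,Cm^d,Cm^{2d})$ with $\|w-F\|\le Cn^{-5}$.
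\end{lemma}

\begin{proof}
By extension and Sobolev embedding, we may assume that $F\in C_c^\infty(Q)$ and $\|F\|_{C^k}\le C_kn^{k+d}$ for all $k\ge0$. Put
\[
\omega=n^\nu,\qquad h=\frac1{n\omega},\qquad \tau=\frac h{\omega^2}=\frac1m .
\]

\emph{Step 1: a bump.} The function $\varphi(t)=\rho(t+1)-\rho(t-1)$ is even and strictly decreasing in $|t|$, because $\rho'$ is. Let $\sigma$ be the map $\rho-\rho(-\infty)$ followed by $D-3$ applications of $\rho-\rho(0)$. Then $\sigma$ is positive and increasing, each of its derivatives is bounded, and $\sigma(t)\le2e^t$ for $t\le0$. Define
\begin{equation}\label{bump}
K(z)=\sigma\Big(\omega\sum_{i=1}^d\big(\varphi(z_i/h)-\varphi(0)\big)\Big).
\end{equation}
This is a network of depth $D$ with $O(d+D)$ weights. The argument of $\sigma$ is at least $-C$ if $|z|_\infty\le h/\omega$, and at most $-c_0\omega$ if $|z|_\infty\ge h$. These two bounds and the chain rule give
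\begin{equation}\label{K}
Z:=\int_{[-2,2]^d}K\ge c_0\tau^d,\qquad
K(z)\le2e^{-c_0\omega}\ \text{ for }|z|_\infty\ge h,\qquad
\|K\|_{C^k}\le C_k(\omega/h)^k .
\end{equation}
Fix an integer $k>d$ with $\nu k\ge(1+3\nu)(2d+1)+5$, and set
\[
\widetilde K(z)=\frac1Z\sum_{j=1}^k(-1)^{j-1}\binom kj j^{-d}K(z/j),\qquad
w(x)=\tau^d\sum_{y\in\tau\Z^d}F(y)\widetilde K(x-y).
\]
Thus $w$ is a combination of at most $Cm^d$ shifted and dilated copies of $K$, with coefficients of modulus at most $Cn^d$. Its hidden weights are at most $Cm$, and its output bias is at most $Cm^dn^d$. Hence $w\in\cN(D,Cm^d,Cm^{2d})$.

\emph{Step 2: $F*\widetilde K$ is close to $F$.} If $x\in[0,1]^d$, $j\ge1$ and $z\notin[-2,2]^d$, then $F(x-jz)=0$. Therefore
\[
F(x)-(F*\widetilde K)(x)=\frac1Z\int_{[-2,2]^d}K(z)\sum_{j=0}^k(-1)^j\binom kjF(x-jz)\,dz .
\]
The sum is a $k$th difference of $F$. So it and its gradient in $x$ are bounded by $C|z|^k\|F\|_{C^{k+1}}$. Splitting the integral at $|z|_\infty=h$ and using \eqref{K}, we get
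\[
\|F-F*\widetilde K\|_{C^1([0,1]^d)}\le Cn^{k+d+1}\big(h^k+m^de^{-c_0\omega}\big)\le Cn^{d+1}\omega^{-k}.
\]

\emph{Step 3: $w$ is close to $F*\widetilde K$.} For $\Phi\in C_c^\infty(Q)$ we have $|\widehat\Phi(\xi)|\le C|\xi|^{-k}\|\Phi\|_{C^k}$. Since $k>d$, Poisson summation gives
\[
\Big|\tau^d\sum_{y\in\tau\Z^d}\Phi(y)-\int\Phi\Big|
=\Big|\sum_{\xi\in\Z^d\setminus\{0\}}\widehat\Phi(\xi/\tau)\Big|\le C\tau^k\|\Phi\|_{C^k}.
\]
Apply this to $\Phi=F\,\widetilde K(x-\cdot)$ and to $\Phi=F\,(\partial_i\widetilde K)(x-\cdot)$. By \eqref{K} and $n\le\omega/h$, both satisfy $\|\Phi\|_{C^k}\le Cn^dm^d(\omega/h)^{k+1}$. As $\tau\omega/h=1/\omega$, it follows that
\[
\|w-F*\widetilde K\|_{C^1}\le Cm^{2d+1}\omega^{-k}.
\]
By the choice of $k$, the errors in Steps 2 and 3 are both at most $Cn^{-5}$.
\end{proof}

\begin{theorem}\label{app}
Assume (A1)--(A5). Fix $D\ge3$, $\mu\in(0,1)$, $1<s<1/(1-\mu)$ and $C_1,C_2,C_3>0$. Let $S,B$ be as in \eqref{SB}, and let $\beta=C_3\eps^2$ in the Dirichlet case. For all sufficiently small $\eps$ there is $w\in\cN(D,S/2,\eps B/8)$ with
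\[
\|w-u\|+\cE_{app}(w)\le C(\eps^{rs}+\beta_0)+o(\eps^2),
\]
where $C$ does not depend on $C_3$.
\end{theorem}

\begin{proof}
Apply Lemmas \ref{smooth} and \ref{network} with $n=\eps^{-s}$, and with $\nu$ so small that $s(1+3\nu)<1/(1-\mu)$. Then $m=o(\eps^{-1/(1-\mu)})$. Hence $m^d=o(S)$, and $m^{2d}=o(\eps B)$ because $2d+1\le(9d+8)/2$. Passing from $F$ to $w$ changes the left side by at most $C(1+|\beta|^{-1})n^{-5}=o(\eps^2)$.
\end{proof}

\section{Statistical Error}\label{sec:sta}

In this section $S\ge d$ is any integer, $B\ge1$, and $A=3SB$. The $C^1$ norm is the largest of the supremum norms on $[0,1]^d$ of a function and its first partial derivatives.

\begin{lemma}\label{round}
Every $w\in\cN(D,S,B)$ satisfies $\|w\|_{C^1}\le A^D$. For each $\gamma\in(0,1]$, the class contains at most $(DA^2/\gamma)^S$ networks such that every member is within $\gamma A^{2D}$ of one of them in $C^1$.
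\end{lemma}

\begin{proof}
Delete the neurons that have no nonzero outgoing weight, and pad each hidden layer to width $S$. A network is then given by a vector $\theta$ with at most $2DS^2$ entries, of which at most $S$ are nonzero. Round each entry toward zero to a multiple of $\gamma$, and call the result $\theta'$. There are at most $(2DS^2\cdot3B/\gamma)^S\le(DA^2/\gamma)^S$ possible results.

Now let the weights be $\theta'+t(\theta-\theta')/\gamma$ with $0\le t\le\gamma$. They stay bounded by $B$ and move at speed at most $1$. Each coordinate $z$ of an affine layer is a sum of at most $S$ terms. Each term is a weight times a quantity $y$ with $|y|\le1$, where $y$ is an input, an output of the previous layer, or the constant $1$. Suppose that all these $y$ satisfy
\[
|\partial_ty|,\ |\partial_{x_i}y|\le U,\qquad|\partial_t\partial_{x_i}y|\le U^2
\]
for some $U\ge1$. The product rule gives $|\partial_tz|,|\partial_{x_i}z|\le2SBU$ and $|\partial_t\partial_{x_i}z|\le2SBU^2$. Since $(2SB)^2+2SB\le A^2$, both $z$ and $\rho(z)$ satisfy the displayed bounds with $AU$ in place of $U$. The inputs satisfy them with $U=1$, so the output does with $U=A^D$. Together with $|w|\le SB$, this proves the first claim. Integration in $t$ proves the second.
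\end{proof}

\begin{theorem}\label{sta}
If (A1) holds and $\cP\subset\cN(D,S,B)$, then
\[
\E\,\cE_{sta}\le C\big(1+|\beta|^{-1}\big)A^{3D}\sqrt{\frac{S\log(AN)}N}.
\]
\end{theorem}

\begin{proof}
We recall the maximal inequality for a finite class $\mathcal G$ of functions with $|G|\le\bar G$ (cf.\ \cite[Chapter 26]{SB}):
\begin{equation}\label{max}
\E\max_{G\in\mathcal G}\Big|\frac1N\sum_{k}G(X_k)-\E G(X_1)\Big|
\le2\sqrt{\frac{2\log(2|\mathcal G|)\,\E\bar G(X_1)^2}{N}} .
\end{equation}
Indeed, symmetrization with independent random signs $\zeta_k$ bounds the left side by $\frac2N\E\max_G|\sum_k\zeta_kG(X_k)|$. Given the sample, each of these sums is sub-Gaussian with variance proxy $V=\sum_k\bar G(X_k)^2$. The maximum therefore has conditional mean at most $\sqrt{2V\log(2|\mathcal G|)}$, and Jensen's inequality gives \eqref{max}.

By Lemma \ref{round}, the interior integrand of $\cL(w,v)$ is bounded by $\bar G=CA^{2D}(1+|f|)$ for all $w,v\in\cN(D,S,B)$. Rounding $w$ and $v$ with $\gamma=1/N$ changes it by at most $CA^{3D}(1+|f|)/N$. This contributes at most $CA^{3D}/N$ to $\E\,\cE_{sta}$. The rounded integrands form a class with $\log(2|\mathcal G|)\le CS\log(AN)$, to which we apply \eqref{max}. The boundary integrand is treated in the same way, with $(1+|g|)/|\beta|$ in place of $1+|f|$.
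\end{proof}

\section{Convergence Rate for the Galerkin Method}\label{sec:rate}

With $S$ and $B$ as in \eqref{SB}, define
\begin{align*}
\Pfull&=\{v\in\cN(D,S,B):\|v\|\le2\},\\
\cP_0&=\{v\in\cN(D,S/2,\eps B/8):\|v\|\le2\},\\
\Pcut&=\cP_0\cup\{v\in\Pfull:\|v\|=2\}.
\end{align*}
All three classes are symmetric, and $\cP_0\subset\Pcut\subset\Pfull$. The first is the class of \cite{JLWYY}. The class $\Pcut$ keeps its members of norm $2$, which serve as test functions, and imposes a smaller budget on the others.

\begin{theorem}\label{main}
Assume (A1)--(A5) and $\cE_{opt}=0$. Fix $\mu\in(0,1)$, $D\ge3$ and $C_1,C_2>0$. Suppose that either
\begin{enumerate}
\item[(a)] $\cP=\Pcut$, or
\item[(b)] $\cP=\Pfull$ and $r>2(1-\mu)$.
\end{enumerate}
Then the following hold for all sufficiently small $\eps$ and all $N\ge\eps^{-50dD/(1-\mu)}$.
\begin{enumerate}
\item[(1)] In the Robin case, $\E\|\hat u-u_R\|_{H^1(\Omega)}\le\eps$.
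\item[(2)] In the Dirichlet case, with $\beta=C_3\eps^2$ for a sufficiently small constant $C_3>0$, we have $\E\|\hat u-u_D\|_{H^1(\Omega)}\le\eps$.
\end{enumerate}
\end{theorem}

For every $\mu$, case (a) allows $r=1$ and case (b) allows $r=2$. For $\mu\le1/2$ and $D=O(\log d)$, the sample size is $\eps^{-O(d\log d)}$, as in \cite{JLWYY}.

\begin{proof}
Choose $1<s<1/(1-\mu)$, with $rs>2$ in case (b), and take $w$ from Theorem \ref{app}. Then $\|w-u\|=o(\eps)$. With $\eta=(2-\|u\|)/2>0$, it follows that $\|w\|\le2-\eta$ for small $\eps$, so $w\in\cP_0$. It remains to show that $e=\hat u-w$ satisfies $\E\|e\|\le\eps/2+o(\eps)$.

We have $A\le C\eps^{-(11d+8)/(2-2\mu)}$. Since $d\ge2$ and $D\ge3$, we also have $8+3D(11d+8)+d\le47dD$. Hence $\eps^{-8}A^{6D}S\le C\eps^{-47dD/(1-\mu)}$. As $|\beta|^{-1}=O(\eps^{-2})$, Theorem \ref{sta} gives $\E\,\cE_{sta}=o(\eps^2)$. The quantity $\cE$ of Proposition \ref{decomp} therefore satisfies
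\begin{equation}\label{total}
\E\,\cE\le C(\eps^{rs}+\beta_0)+o(\eps^2).
\end{equation}

In case (a), suppose that $\|e\|\ge\eps/2$. If $\hat u\in\cP_0$, then $2e/\|e\|$ is a combination of two members of $\cP_0$ with coefficients of modulus at most $4/\eps$. It lies in $\cN(D,S,B)$ and has norm $2$, so Proposition \ref{decomp}(2) gives $\|e\|\le\cE/(2\kappa)$. If $\hat u\notin\cP_0$, then $\|\hat u\|=2$. Thus $\|e\|\ge\eta$, and Proposition \ref{decomp}(1) gives $\|e\|\le2\cE/(\kappa\eta)$. So $\|e\|\le\eps/2+C\cE$ always holds, and $\E\,\cE=o(\eps)$ by \eqref{total}.

In case (b), Proposition \ref{decomp}(1) and \eqref{total} give $\E\|e\|^2\le C\beta_0+o(\eps^2)$. This is at most $\eps^2/4$ when $C_3$ and then $\eps$ are small, and so $\E\|e\|\le\eps/2$.
\end{proof}

The following remarks are not needed for the proof.

\begin{remark}[Variants]\label{variants}
The proof tolerates $\E\,\cE_{opt}=o(\eps)$ in case (a) and $\E\,\cE_{opt}=o(\eps^2)$ in case (b). The proof of (a) also covers the method that minimizes over $\cP_0$ and maximizes over $\Pfull$, since optimality is used only through $J(\hat u)\le J(w)+\cE_{opt}$. The sign of $\alpha/\beta$ is used only for \eqref{coercive}.

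In the borderline case $\|u\|=2$, replace $w$ by $tw$ with $t=\min(1,2/\|w\|)$. The bound of Theorem \ref{app} persists, because $1-t\le\|w-u\|$ and $\cL(tw,\cdot)=t\cL(w,\cdot)+(1-t)\cL(0,\cdot)$. Then (b) holds as stated, and (a) holds with $\|v\|=1$ in place of $\|v\|=2$ in the definition of $\Pcut$.
\end{remark}

\begin{remark}[(A1)--(A3) alone do not suffice]\label{necessary}
Consider the operator $-\Delta+1$. For constant $f$ and zero Neumann data the solution is $u=f$. Every output then has error at least $|f|\,|\Omega|^{1/2}-2$, so a bound on $\|u\|$ is needed. If $-\alpha/\beta$ is a Steklov eigenvalue, the Robin solution is not unique, so a condition on $\alpha/\beta$ is needed.

Some regularity is needed too. Let $d\ge3$ and $\mu<1/4$, and let $u_g$ be the solution with $f=0$ and Neumann data $g$. Suppose that for each $g$ in a small ball of $L^2(\Gamma)$ there are integers $D,C_1,C_2$ such that $u_g$ has distance at most $\eps$ from $\cN(D,S,B)$ for all small $\eps$. By Baire's theorem, one choice of these integers and one threshold for $\eps$ work on a whole ball, of radius $\delta>0$ say.

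By Weyl's law, the range of $\Pi_n$ on $\Gamma$ has dimension $p\asymp n^{d-1}$. So this ball contains $2^p$ functions whose differences lie in that range and have $L^2$ norm at least $\delta/2$. Since $\|u_g\|\ge c_0\|g\|_{H^{-1/2}}$, the corresponding solutions are at mutual distance at least $c_0\delta n^{-1/2}$. This equals $5\eps$ for a suitable $n\asymp\eps^{-2}$. But by Lemma \ref{round}, the class has an $\eps$-net whose cardinality has logarithm $O(S\log(1/\eps))=o(\eps^{-2(d-1)})=o(p)$. This is a contradiction.
\end{remark}

\begin{remark}[The linear error decomposition fails on $\Pfull$]\label{spike}
Take the Neumann problem for $-\Delta+1$ with $f=g=0$ and $d\ge5$. Then $u=0$, and $\cL$ is the inner product of $H^1(\Omega)$. Fix $x_0\in\Omega$ and let $z=R\,K(\cdot-x_0)$, where $K$ is the bump \eqref{bump} and
\[
R=c_0SB,\qquad \omega=\eps^{-1/(10d)},\qquad R^2h^{d-2}=\eps^{4/3}.
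\]
Since $d-2\ge3$ and $S^2\eps^{-4/3}=o(B)$, we have $1/h=o(B)$. Realize $z$ by $\lceil c_0S\rceil$ copies of $K$, producing the additive constants by neurons with constant input. This shows that $z\in\cN(D,S,B)$ if $c_0$ is small.

Every $v\in\cN(D,S,B)$ satisfies $|v|\le SB$. Outside $[-h,h]^d$, the function $K$ and its first two derivatives are smaller than any power of $\eps$. Green's formula therefore gives
\[
\cL(z,v)\le SB\big(\|z-\Delta z\|_{L^1(\Omega)}+\|\partial_{\mathbf n}z\|_{L^1(\Gamma)}\big)
\le C\omega^2R^2h^{d-2}=o(\eps).
\]
Taking $v=z$ shows that $z\in\Pfull$. On the other hand, the embedding $H^1\subset L^{2d/(d-2)}$ gives, for small $\eps$,
\[
\|z\|\ge C^{-1}R\,(h/\omega)^{(d-2)/2}\ge\eps^{3/4}.
\]

Let $\cP=\Pfull$, and let $N$ be as in Theorem \ref{main}. Since $J\ge0$, the output $\hat u=z$ has $\E\,\cE_{opt}\le\E J(z)=o(\eps)$, while its error is at least $\eps^{3/4}$. The approximation term of \cite[Proposition 2.5]{JLWYY} is $O(\eps)$ by the construction in Section \ref{sec:app}, and its statistical term is at most $2\cE_{sta}$. That proposition would thus bound the error by $O(\eps)$, so it is false for $\Pfull$. The example also shows that case (a), with the tolerance of Remark \ref{variants}, does not extend to $\Pfull$. It says nothing about exact minimizers.
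\end{remark}

\section{Conclusions and Extensions}\label{sec:con}

We have derived the convergence rate of DGMW from one comparison inequality, one explicit network and one finite net. The parameters of \cite{JLWYY} suffice for all three boundary conditions, on $\Pcut$ for $H^2$ solutions and on $\Pfull$ for $H^3$ solutions. At depth $3$ the expected error is $O(N^{-(1-\mu)/(150d)})$.

For $H^2$ solutions, Theorem \ref{main}(b) covers $\Pfull$ only when $\mu>1/2$, that is, with slightly more than $\eps^{-2d}$ weights. Whether exact minimizers over $\Pfull$ attain the rate for every $\mu>0$ remains open. By Remark \ref{spike}, a proof would have to distinguish them from outputs with optimization error $o(\eps)$.

\end{document}
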